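\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,url}
\usepackage{palatino}

\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}{\mathrm{norm}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{keywords}{\noindent\textsc{Keywords:}}{}

\begin{document}

\title{Upper semicomputable sequential tests for\\ normalized universal semimeasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A sequential test for a semimeasure $P$ on the binary tree is a non-negative
  function $e$ that is at most $1$ on the empty string and satisfies
  \[
    P(x0)e(x0)+P(x1)e(x1)\le P(x)e(x)\,.
  \]
  Bauwens (2013) showed that upper semicomputable sumtests can reject the universal
  discrete semimeasure, with values close to the length of the string. We ask whether
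  this remains possible if the test must be sequential and the semimeasure is
  normalized to a probability measure.

  It does. For every universal lower semicomputable semimeasure $M$ and every
  $\eps>0$, there is an upper semicomputable function that is a sequential test for
  all normalizations of $M$, including Solomonoff's, and that is at least $n^{1-\eps}$
  on the $n$-bit prefix of some infinite sequence for all large $n$. Every such test
  is $O(n\log^2 n)$, so the supremum of the growth exponents is exactly~$1$.
  In contrast with the discrete case, the lower bound does not extend to all lower
  semicomputable semimeasures: we construct a positive one whose Solomonoff
  normalization has only bounded upper semicomputable sequential tests.
\end{abstract}

\begin{keywords}
  universal semimeasure -- Solomonoff normalization -- supermartingale -- sumtest
\end{keywords}

\section{Introduction}

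A \emph{semimeasure} (on the binary tree) is a function $P$ from bitstrings to
$[0,1]$ that satisfies $P(x0)+P(x1)\le P(x)$. It is a \emph{measure} if equality
always holds and $P(\Lambda)=1$, where $\Lambda$ is the empty string. A
\emph{sequential test} for $P$, also called a test supermartingale, is a non-negative
real function $e$ on bitstrings with $e(\Lambda)\le1$ and
\[
  P(x0)e(x0)+P(x1)e(x1)\le P(x)e(x) \qquad\text{for all } x\,.
\]
One may view $e$ as the capital of a gambler who, after seeing $x$, pays
$P(xb)/P(x)$ for a ticket that is worth $1$ if the next bit is $b$. The product $Pe$
is again a semimeasure. Hence for all $k>0$,
\begin{equation}\label{eq:ville}
  \sum\bigl\{P(x): x \text{ is minimal in the prefix order with } e(x)\ge k\bigr\}
  \le 1/k\,,
\end{equation}
and a large capital is evidence against $P$ at whatever moment it is observed.

A lower semicomputable semimeasure is \emph{universal} if it exceeds every other one
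up to a constant factor~\cite{ZvonkinLevin,LiVitanyi}. Throughout the paper, $M$ is
an arbitrary universal semimeasure. Its discrete counterpart $m$ is maximal, in the
same sense, among the non-negative lower semicomputable functions with sum at
most~$1$. A \emph{sumtest} for $m$ is a function $f\ge0$ with
$\sum_x m(x)f(x)\le1$.

One expects that no effective test rejects a universal semimeasure. Lower
semicomputable sumtests for $m$ are indeed bounded, but Bauwens and
Terwijn~\cite{BauwensTerwijn} found unbounded upper semicomputable ones.
Bauwens~\cite{Bauwens} investigated how serious this pathology is. He gave the upper
bound $O(|x|\log^2|x|)$, where $|x|$ is the length of $x$, and a test that reaches
$\Omega(|x|/\log^5|x|)$.\footnote{
  See \cite[Theorems 3 and 6]{Bauwens}. The lower bound is stated there for all large
  lengths. The proof of Proposition~5 of that paper ends with the series
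  $\sum_n 1/\log^2 n$, which needs a restriction to sparse lengths, such as the
  powers of two, in order to converge. None of our proofs depends on these results.}
Up to a constant factor, these examples are sumtests for every lower semicomputable
discrete semimeasure.

We study how far this example can be strengthened. Our first demand is that the test
be sequential. The second is that the prices be fair. If $P$ is not a measure, the two
tickets may together cost less than $1$, and the gambler can profit without taking any
risk. We therefore call a measure $Q$ a \emph{normalization} of a positive
semimeasure $P$ if
\[
  \frac{Q(xb)}{Q(x)}\ge\frac{P(xb)}{P(x)} \qquad\text{for all strings $x$ and bits $b$}\,.
\]
The best known one is due to Solomonoff~\cite{Solomonoff}:
\[
  \frac{P_\nrm(xb)}{P_\nrm(x)}=\frac{P(xb)}{P(x0)+P(x1)}\,.
\]
A sequential test for a normalization of $P$ is also a sequential test for $P$.

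There are several reasons to hope that the two demands remove the pathology.
\begin{itemize}
  \item Lower semicomputable sequential tests for $M$ are bounded.\footnote{
    The argument is the one for sumtests. If $e$ is unbounded, we can compute from
    $k$ a string $x$ with $e(x)>2^k$. Then $M(x)\ge\Omega(1/k^2)$, which contradicts
    $M(x)e(x)\le1$ for large $k$.}
  \item For a positive \emph{computable} measure $Q$, every upper semicomputable
    sequential test is $O(M/Q)$.\footnote{
    Put $f(\Lambda)=2$. Given a rational $f(x)>e(x)$, search for rationals
    $f(x0)>e(x0)$ and $f(x1)>e(x1)$ whose $Q$-average is below $f(x)$. Then $fQ/2$
    is a computable semimeasure.}
    For a normalization $Q$ of $M$, the ratio $M/Q$ is at most~$1$.
  \item With fair prices, a gain on one bit requires a loss on the other, and an
    approximation from above cannot take back a loss. A lower semicomputable
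    semimeasure can keep mass at a node until a bet is made, and then send it to the
    favored child.
\end{itemize}
The last obstacle can be decisive. Theorem~\ref{th:bounded} gives a positive lower
semicomputable $P$ such that all upper semicomputable sequential tests for $P_\nrm$
are bounded.

Our main result, Theorem~\ref{th:large}, is that for a \emph{universal} semimeasure
the pathology persists at almost full strength. For each $\eps>0$ there is an upper
semicomputable $e$ that is a sequential test for all normalizations of $M$ at once,
and an infinite sequence $X$, such that
\[
  e(X_1\dots X_n)\ge n^{1-\eps}\qquad\text{for all large } n\,.
\]
Theorem~\ref{th:upper}, the sequential counterpart of the upper bound
in~\cite{Bauwens}, shows that such tests are $O(n\log^2n)$. Thus, for no choice of $M$
and of the normalization can the exponent $1$ in this upper bound be lowered. Our test
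depends on $M$ and $\eps$, and the proof does not compute it from them. We leave open
whether a single test for $M_\nrm$ can reach $n^{1-o(1)}$.

The proof has two parts. Lemma~\ref{lem:control} shows that, for an algorithm that
requests mass from $M$, the constant factor in the universality of $M$ can be brought
arbitrarily close to $1$ by passing to a subtree and rescaling. We then use such
requests to make $M$ put mass on the outcomes against which the gambler bets.

The recursion in Lemma~\ref{lem:control}, in which a weight is replaced by a scaled
copy of a strategy, is in the spirit of the arguments of G\'acs~\cite{Gacs} and of
Andreev and Kumok~\cite{AndreevKumok}. The latter also stack finite games in layers,
as we do, to obtain a sequence along which $\sum m(x)/M(x)$ diverges. Discarding a
child that has become heavy is the usual way to diagonalize against a semimeasure, and
co-enumerable trees of small $M$-weight are studied by Bienvenu and
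Porter~\cite{BienvenuPorter}. Small weight alone gives no control over the normalized
conditional probabilities. A test for all normalizations is a test supermartingale for
an interval forecast in the sense of de Cooman and De Bock~\cite{CoomanBock}.
See~\cite{BHPS} for other approaches to randomness for semimeasures.

We write $x\preceq y$ if $x$ is a prefix of $y$, and then say that $y$
\emph{extends}~$x$. This includes the case $x=y$, which $x\prec y$ excludes. Two
strings are \emph{comparable} if one extends the other. Logarithms have base two. We
fix uniformly computable rational semimeasures $M_0\le M_1\le\dots$ that converge
to~$M$.

\section{Removing the constant factor from universality}

We use universality in the following form. If non-negative weights with a finite sum
are enumerated on strings, then the total weight on the extensions of $x$ is
$O(M(x))$. Indeed, as a function of $x$, this total is a constant multiple of a lower
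semicomputable semimeasure.

A \emph{request} is a pair $(y,r)$ of a string and a positive rational number. We call
$r$ its \emph{cost}, and say that the request is \emph{met} if $M(y)>r$.

\begin{lemma}\label{lem:control}
  Let $\delta>0$ be rational. Suppose that an algorithm, given any string $z$ and any
  positive rational $s$, enumerates a finite or infinite list of requests of total
  cost at most $s$. Then there is an input $(z,s)$ for which all enumerated requests
  are met and
  \[
    M(z)\le(1+\delta)s\,.
  \]
\end{lemma}

\begin{proof}
  We define lists $L_0,L_1,\dots$ of requests, in which repetitions are counted. The
  list $L_0$ consists of $(\Lambda,1)$. For each entry $(y,r)$ of $L_i$, run the
  algorithm on $(y,r/(1+\delta))$ and put all resulting requests in $L_{i+1}$. These
  lists are uniformly enumerable, and the total cost of $L_i$ is at most
  $(1+\delta)^{-i}$.

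  For each $i$ and each entry $(y,r)$ of $L_i$, put weight $ir$ on $y$. The sum of
  all weights is finite. Hence there is a $c>0$ such that $M(y)\ge cir$ for all $i$
  and all $(y,r)$ in $L_i$. For $i>1/c$, all requests in $L_i$ are therefore met.

  The request in $L_0$ is not met. Take the largest $i$ for which $L_i$ contains a
  request $(z,r)$ that is not met, and let $s=r/(1+\delta)$. Then
  $M(z)\le(1+\delta)s$. The requests enumerated on input $(z,s)$ belong to $L_{i+1}$,
  so they are met.
\end{proof}

\emph{Remark.} The algorithm may inspect the approximations $M_t$, and it may wait for
a request to be met before it continues. On some inputs it will then wait forever, but
not on the input given by the lemma.

\section{Upper bound for sequential tests}

\begin{theorem}\label{th:upper}
  If $e$ is an upper semicomputable sequential test for $M$, or for a normalization of
  $M$, then $e(x)\le O(|x|\log^2|x|)$ for $|x|\ge2$.
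\end{theorem}

\begin{proof}
  In both cases $e$ is a test for $M$. For $j\ge1$ let $n=2^j$, and let $A_j$ be the
  set of strings of length $n$ that have a prefix $x$ with $e(x)\ge nj^2$.
  By~\eqref{eq:ville},
  \[
    \sum_{y\in A_j}M(y)\le\frac1{nj^2}\,.
  \]
  It suffices to show that $A_j$ is empty for large $j$.

  The complement of $A_j$ is enumerable uniformly in $j$, so $A_j$ has a decreasing
  computable approximation. Let $S_0=\{0,1\}^n$, and let $S_{r+1}$ be the first
  approximation of $A_j$ that is non-empty and has at most $|S_r|/2$ elements, if
  there is one. This defines at most $n+1$ sets. Spread the weight $1/(nj^{3/2})$
  evenly over each of them. Summed over all $j$, the weight used is at most
  $\sum_j2j^{-3/2}$, which is finite.

  If $A_j$ is non-empty, it contains more than half of the last set $S_r$. Thus
  \[
    \sum_{y\in A_j}M(y)\ge\frac{c}{nj^{3/2}}
  \]
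  for some $c>0$ independent of $j$. For large $j$ this contradicts the first
  inequality.
\end{proof}

\emph{Remark.} By~\eqref{eq:ville} and universality, the strings with $e(x)\ge k$ have
total $m$-weight $O(1/k)$. Hence for every $0<\theta<1$, a constant multiple of
$e^\theta$ is a sumtest for~$m$. Up to an arbitrarily small loss in the exponent, the
tests constructed below are therefore also examples in the sense of~\cite{Bauwens}.

\section{Construction of large tests for all normalizations}

We first describe an algorithm to which Lemma~\ref{lem:control} is applied. From its
run on the input given by the lemma we read off a test, and then we exhibit a sequence
on which this test is large.

The tree is cut into layers, and in each layer the gambler tries to multiply the
capital by a large constant. This is done along a path, called a stem, whose side
branches have been given up and carry nearly all the mass that enters the path. New
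mass can spoil this in two ways. If it arrives at a child of the last node, we give up
that child too and prolong the stem. This makes the side branches heavier, so it cannot
happen too often. If the mass stays on the stem itself, a normalization may assign it
to the bit on which the gambler bets, and we abandon the stem. New stems are made by
requesting mass for their side branches. The mass left on an abandoned stem comes in
addition to all the requested mass, and Lemma~\ref{lem:control} leaves little room for
such an excess. This will keep the requests within the budget.

\medskip
Fix an integer $G\ge2$, and put
\[
  \delta=\frac1{32G}\,,\qquad n_i=8\,(16G)^i\quad(i\ge0)\,.
\]
A \emph{base of layer $i$} is a string of length $n_i$ that has ones in positions
$n_0,\dots,n_i$. On input $(z,s)$ the algorithm works in the subtree at $z$, with the
rescaled functions
\[
  \mu(x)=M(zx)/s\,,\qquad \mu_t(x)=M_t(zx)/s\,.
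\]
It keeps a counter $t$, which only increases. A base may \emph{kill} a string $y$, and
then the \emph{weight} $w(y)=\mu_t(y)$ is recorded, for the current $t$. A string is
\emph{dead} if it has a killed prefix, and \emph{alive} otherwise.

Each base has a finite set of \emph{stems}, which is initially empty. A stem is a pair
$(p,u)$ with $p\prec u$. We call $p$ its \emph{top} and $u$ its \emph{end}. Its
\emph{side nodes} are the siblings of the strings $x$ with $p\prec x\preceq u$. They
will always be killed strings, and the sum of their weights is the \emph{weight} of the
stem.

A base $v$ of layer $i$ has the following operations, where $n=n_i$.
\begin{itemize}
  \item \emph{Planting at $p$ with cost $r$.} Let $y$ be $p$ padded with zeros to
    length $n_{i+1}$. Enumerate the request $(zy,sr)$, and increase $t$ until
    $\mu_t(y)>r$. Kill $y$, then kill $p0$, and add the stem $(p,p1)$. Its weight
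    exceeds $r$.
  \item \emph{Opening.} Plant with cost $2^{-3n}$ at each of the $2^n$ extensions of
    $v$ of length $2n$.
  \item \emph{Inspecting a stem $(p,u)$ of weight $a$.}
    \begin{enumerate}
      \item If $\mu_t(ub)\ge a/(4G)$ for some bit $b$, kill one such child $ub$, and
        make the other child of $u$ the new end. We say that the stem \emph{grows}.
      \item Otherwise, if $\mu_t(p)>a+a/G$, kill $p$ and delete the stem. We say that
        the stem \emph{breaks}. If $v$ still has a stem of weight at most $2a$, choose
        one, say $(p',u')$. Delete it without killing anything, and plant with cost
        $4a$ at both $u'0$ and $u'1$.
      \item Otherwise, do nothing.
    \end{enumerate}
\end{itemize}

The algorithm proceeds in rounds $k=0,1,2,\dots$ In round $k$ it increases $t$ and
opens all alive bases of layer $k$. Then it lists all existing stems and inspects them
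one after the other, skipping those that have been deleted or whose base is dead.

There are two stopping rules. The algorithm halts if a base of layer $i$ is to plant at
a string $p$ with $|p|+2>n_{i+1}$. If a planting would bring the total cost of all
plantings to $1$ or more, then its cost is reduced so that the total is exactly $1$,
and the algorithm halts after this planting.

By the second rule, the requests have total cost at most $s$. \emph{From now on,
$(z,s)$ is an input given by Lemma~\ref{lem:control}.} Thus every wait ends, and
\[
  \mu(\Lambda)\le1+\delta\le2\,.
\]

\begin{lemma}\label{lem:structure}
  Let $v$ be a base of layer $i$, and let $n=n_i$. After each opening or inspection
  during which the algorithm does not halt, the following hold.
  \begin{itemize}
    \item[(a)] The strings killed by $v$ are proper extensions of $v$ of length at
      most $n_{i+1}$.
    \item[(b)] The tops of the stems of $v$ are pairwise incomparable proper
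      extensions of $v$. All side nodes of these stems have been killed by $v$, and no
      string killed by $v$ is comparable with one of their ends.
    \item[(c)] If a stem of $v$ has end $u$ and weight $a$, then $2^{-3n}<a\le2$ and
      \[
        |u|\le 2n+1+4G\log(2^{3n}a)\le14Gn\,.
      \]
  \end{itemize}
  The first stopping rule is never used. Only alive strings are killed, and the string
  $y$ in a planting has no killed extension just before it is killed.
\end{lemma}

\begin{proof}
  We use induction on the operations, and start with (c). After the opening we have
  $|u|=2n+1$ and $a>2^{-3n}$. When a stem grows, $|u|$ increases by $1$ and $a$ is
  multiplied by at least $1+1/(4G)$. Since $(1+1/(4G))^{4G}\ge2$, the first bound on
  $|u|$ is preserved. When $(p',u')$ is replaced, the new ends have length $|u'|+2$,
  and the new weights are more than twice the weight of $(p',u')$. So the bound is
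  preserved again. The side nodes of a stem are pairwise incomparable, hence
  $a\le\mu(\Lambda)\le2$. As $G\ge2$ and $n\ge8$, we obtain
  $|u|\le2n+1+4G(3n+1)\le14Gn$.

  Because $n_{i+1}=16Gn$, this implies (a) and shows that the first stopping rule is
  not used.

  For (b), note that growing, breaking or replacing a stem kills only extensions of
  its top, and so does not affect the other stems of $v$. After a stem grows, the
  killed child is a new side node. A planting takes place either during the opening or
  at a child of a former end. In both cases, no string previously killed by $v$ is
  comparable with the new top $p$. The planting kills only extensions of $p0$, so (b)
  holds for the new stem.

  Finally, $v$ acts only when it is alive. By (a), an extension of $v$ of length at
  most $n_{i+1}$ can then be dead only through a prefix killed by $v$ itself. The
  previous paragraph thus shows that $v$ kills only alive strings. A killed proper
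  extension of the padded string $y$ would be longer than $n_{i+1}$, and so would
  extend a base of a later layer. This is impossible, because $y$ has a zero in
  position~$n_{i+1}$.
\end{proof}

\begin{lemma}\label{lem:budget}
  The algorithm never halts, and hence completes every round.
\end{lemma}

\begin{proof}
  At any moment, let $\Phi(x)$ be the total weight of the minimal elements in the set
  of killed extensions of $x$. These elements are pairwise incomparable, and their
  weights are at most their current $\mu_t$-values. Therefore
  \[
    \Phi(x)\le\mu_t(x)\,.
  \]
  Killing an alive string $y$ increases $\Phi(\Lambda)$ by $\mu_t(y)-\Phi(y)\ge0$,
  where $\Phi(y)$ is evaluated just before the kill. In particular, $\Phi(\Lambda)$
  never decreases. We bound its increase for two kinds of kills.

  In a planting with cost $r$, the padded string $y$ has $\Phi(y)=0$ by
  Lemma~\ref{lem:structure}. Killing it increases $\Phi(\Lambda)$ by more than $r$.

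  Suppose that a stem $(p,u)$ of weight $a$ breaks. Just before this, its side nodes
  are killed, $u$ is alive, and the condition for growing fails. Hence
  \[
    \Phi(p)=a+\Phi(u0)+\Phi(u1)<a+\frac a{2G}\,,
  \]
  while $\mu_t(p)>a+a/G$. Killing $p$ increases $\Phi(\Lambda)$ by more than $a/(2G)$.
  The plantings caused by this break cost at most $8a$ together, so the increase is at
  least $1/(16G)$ times their cost.

  Now assume that the total cost reaches $1$. All openings together cost at most
  \[
    \sum_i 2^{n_i}\cdot2^{n_i}\cdot2^{-3n_i}\le\frac12\,.
  \]
  So the plantings caused by breaks cost at least $1/2$. Adding the increases for both
  kinds of kills, we find that after the last planting
  \[
    \mu(\Lambda)\ge\Phi(\Lambda)>1+\frac1{16G}\cdot\frac12=1+\delta\,,
  \]
  which is a contradiction. Thus neither stopping rule is used. Each round consists of
  finitely many operations, and every wait ends.
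\end{proof}

\begin{lemma}\label{lem:survive}
  Let $v$ be a base that stays alive forever. Its set of stems is eventually constant
  and non-empty. If $(p,u)$ is one of these final stems and $a$ is its weight, then
  \[
    \mu(p)\le a+a/G\,.
  \]
\end{lemma}

\begin{proof}
  Let $v$ belong to layer $i$, and let $n=n_i$. In round $i$ it is opened and receives
  $2^n$ stems. Afterwards, the least weight of its stems never decreases from one
  inspection to the next. The number of stems changes only if a stem of some weight
  $a$ breaks while all the others have weight above $2a$. The number then drops by one,
  and the least weight more than doubles. After $3n+1$ such drops there would still be
  stems, because $2^n>3n+1$, and their weights would exceed $2^{3n+1}2^{-3n}=2$. This
  is impossible, so $v$ never runs out of stems.

  Every inspection that changes the stems of $v$ kills a new string of length at most
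  $n_{i+1}$. Hence there are only finitely many changes. A final stem is inspected for
  arbitrarily large $t$ without growing or breaking, and this gives the inequality.
\end{proof}

We now define the test. For a stem $(p,u)$ of weight $a$ and a string $x$, let $W(x)$
be the total weight of the side nodes of this stem that extend $x$. Thus $W(p)=a$, and
$W(x)=0$ for $x\succeq u$. For an opened base $v$ and $x\succeq v$, define between
inspections
\[
  f_v(x)=
  \begin{cases}
    0 & \text{if $x$ has a prefix killed by $v$,}\\[1mm]
    \dfrac{G+1}{1+G\,W(x)/a} &
      \text{if $v$ has a stem $(p,u)$ with $p\preceq x\preceq u$ or $u\preceq x$,}\\[3mm]
    1 & \text{otherwise.}
  \end{cases}
\]
By Lemma~\ref{lem:structure}(b) this is well defined, and $f_v(v)=1$. Along a stem,
$f_v$ rises from $1$ at the top to $G+1$ at the end. Every extension of a top falls
under one of the first two cases. If $v$ is never opened, let $f_v$ be constantly $1$.

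Each $f_v$ changes finitely often. Using the final functions, put
\[
  e(zx)=\prod\{f_v(x): v \text{ is a base and } v\preceq x\}\,,
\]
and let $e$ be $1$ on all strings that do not extend $z$.

\begin{proposition}\label{prop:test}
  The function $e$ is upper semicomputable, and it is a sequential test for every
  normalization of $M$.
\end{proposition}

\begin{proof}
  The input $(z,s)$ is a finite object, so the run of the algorithm is computable.
  After round $i$ we know which bases of layer $i$ are ever opened. For upper
  semicomputability, it remains to check that no inspection increases a value
  $f_v(x)$.

  When a stem $(p,u)$ grows, the same amount is added to $a$ and to $W(x)$ for all $x$
  with $p\preceq x\preceq u$. Since $W(x)\le a$, the ratio $W(x)/a$ does not decrease.
  The proper extensions of $u$ keep the value $G+1$ or drop to $0$. When a stem
  breaks, all extensions of its top get the value $0$. When a stem $(p',u')$ is
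  replaced, the values on the path from $p'$ to $u'$ become $1$, and they were at
  least $1$. The proper extensions of $u'$ had the largest possible value $G+1$. No
  other value changes.

  \medskip
  Let $Q$ be a normalization of $M$. For a child $y$ of $x$, write
  $Q(y|x)=Q(zy)/Q(zx)$, so that $Q(y|x)\ge\mu(y)/\mu(x)$. The function $e$ equals $1$
  outside the subtree at $z$, and $e(zx)=1$ for $|x|\le n_0$. It remains to check the
  test inequality at $zx$ for $n_i\le|x|<n_{i+1}$.

  By Lemma~\ref{lem:structure}, the factors from layers before $i$ have the same value
  at $x$, $x0$ and $x1$. If a child of $x$ is a base, it contributes a new factor $1$.
  So the only factor that can vary is $f_v$, for a base $v\preceq x$ of layer $i$, and
  there is nothing to prove if no such base exists. If $v$ ever dies, one of the
  earlier factors is zero. Assume therefore that $v$ stays alive. We must show that
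  \begin{equation}\label{eq:local}
    Q(x0|x)f_v(x0)+Q(x1|x)f_v(x1)\le f_v(x)\,.
  \end{equation}

  Suppose first that $p\preceq x\prec u$ for a final stem $(p,u)$ of $v$, of weight
  $a$. One child $y$ of $x$ is a side node and has $f_v(y)=0$. Call the other child
  $x'$. The string $x$ and the side nodes that do not extend $x$ are pairwise
  incomparable extensions of $p$. By Lemma~\ref{lem:survive},
  \[
    \mu(x)\le\mu(p)-\bigl(a-W(x)\bigr)\le W(x)+a/G\,.
  \]
  Since $\mu(y)\ge w(y)=W(x)-W(x')$, we obtain
  \[
    Q(x'|x)\le1-\frac{\mu(y)}{\mu(x)}\le\frac{W(x')+a/G}{W(x)+a/G}
    =\frac{f_v(x)}{f_v(x')}\,,
  \]
  and this is~\eqref{eq:local}.

  In all other cases, neither child has a larger value than $x$. If $x$ extends an end
  or a string killed by $v$, then $f_v$ is constant on the extensions of $x$. If $x$
  falls under the third case of the definition, then it extends no top. Each child of
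  $x$ is then either a top or extends no top, and so has value at most $1$.
\end{proof}

\begin{theorem}\label{th:large}
  For every universal semimeasure $M$ and every $\eps>0$, there are an upper
  semicomputable function $e$ and an infinite sequence $X$ such that $e$ is a
  sequential test for every normalization of $M$, and
  \[
    e(X_1\dots X_n)\ge n^{1-\eps}\qquad\text{for all large } n\,.
  \]
\end{theorem}

\begin{proof}
  Choose $G$ so large that $\alpha=\log(G+1)/\log(16G)$ exceeds $1-\eps$, and let $e$
  be the test of Proposition~\ref{prop:test}.

  We choose bases $v_0\prec v_1\prec\dots$, with $v_i$ in layer $i$, that stay alive
  forever. Any base of layer $0$ can serve as $v_0$, because all killed strings are
  longer than $n_0$. Given $v_i$, take one of its final stems, which exists by
  Lemma~\ref{lem:survive}, and pad its end with ones to length $n_{i+1}$. The result
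  $v_{i+1}$ is a base. By Lemma~\ref{lem:structure}(a) and (b), it never has a killed
  prefix.

  The function $f_{v_i}$ is at least $1$ on the path from $v_i$ to $v_{i+1}$, and it
  equals $G+1$ on all extensions of $v_{i+1}$. Let $X$ be the sequence that extends
  all strings $zv_i$. If $zx$ is a prefix of $X$ with $n_i\le|x|<n_{i+1}$, then
  \[
    e(zx)\ge(G+1)^i=(16G)^{\alpha i}\ge\left(\frac{|x|}{128G}\right)^{\alpha}.
  \]
  Since $z$ is fixed and $\alpha>1-\eps$, the theorem follows.
\end{proof}

Together with Theorem~\ref{th:upper}, this determines the growth exponent.

\begin{corollary}
  Let $Q$ be any normalization of a universal semimeasure. The supremum of
  \[
    \liminf_n\frac{\log e(X_1\dots X_n)}{\log n}
  \]
  over all upper semicomputable sequential tests $e$ for $Q$ and all sequences $X$
  equals~$1$. The same holds with $\limsup$ in place of $\liminf$.
\end{corollary}

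\section{A semimeasure whose normalization has only bounded tests}

A large sumtest for $m$ gives a large sumtest for every lower semicomputable discrete
semimeasure. Theorem~\ref{th:large} has no such extension. Its proof used universality
to obtain the requested mass, and without universality even unbounded tests may fail to
exist.

\begin{theorem}\label{th:bounded}
  There is a positive lower semicomputable semimeasure $P$ such that every upper
  semicomputable sequential test for $P_\nrm$ is bounded.
\end{theorem}

\begin{proof}
  Let $R_n=2^{n+1}$, $\rho_n=1+1/R_n$ and $U_n=\prod_{l<n}(R_l+1)$. We choose bits
  $b_0,b_1,\dots$ by a finite injury argument. Let $Q$ be the measure under which a
  string of length $n$ is followed by $b_n$ with probability $R_n/(R_n+1)$. If $e$ is
  a sequential test for $Q$, then so is $f=(1+e)/2$, and for all $x$ of length $n$,
  \begin{equation}\label{eq:constraints}
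    1/2\le f(x)\le U_n \qquad\text{and}\qquad f(xb_n)\le\rho_nf(x)\,.
  \end{equation}

  Let $f_0,f_1,\dots$ be an effective list of all upper semicomputable functions that
  satisfy the first condition in~\eqref{eq:constraints}. Let $f_{i,t}$ be
  non-increasing rational approximations within the same bounds. For $r>0$ put
  $[r]_n=\lfloor\log r/\log\rho_n\rfloor$. This integer is computable for
  rational~$r$. Since the floor is continuous from the right, $[f_{i,t}(x)]_n$ equals
  $[f_i(x)]_n$ for large $t$.

  Say that at stage $t$ the index $i$ \emph{bets on $b$ at level $n$} if
  \[
    [f_{i,t}(xb)]_n\ge[f_{i,t}(x)]_n+2 \qquad\text{for some $x$ of length $n$}\,.
  \]
  If this holds in the limit, then $f_i(xb)>\rho_nf_i(x)$ for some such $x$. If it
  fails in the limit, then $f_i(xb)\le\rho_n^2f_i(x)$ for all such $x$.

  At each stage $t$, define bits $b_{0,t},b_{1,t},\dots$ from scratch, in this order.
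  At level $n$, look for the least $i\le n$ that bets at this level and has not been
  \emph{served} at a smaller level. If it exists, serve it, and let $b_{n,t}$ be the
  least bit on which it bets. Otherwise let $b_{n,t}=0$.

  The choices up to level $n$ depend only on the integers $[f_{i,t}(x)]_l$ with
  $i,l\le n$ and $|x|\le n+1$. These are non-increasing in $t$, and lie in a finite
  range that is computable from $n$. So the choices stabilize, and for some computable
  $h$ the sequence $0,b_{n,0},b_{n,1},\dots$ changes at most $h(n)$ times. Let $k_n$
  be its number of changes and $b_n$ its limit.

  Suppose that $f_i$ is a test for $Q$. By the second condition
  in~\eqref{eq:constraints}, the index $i$ is not served in the limit. Hence, at every
  level $n\ge i$ at which it bets, a smaller index is served. There are at most $i$
  such levels. Thus $f_i(xb)\le\rho_{|x|}^2f_i(x)$ for all long $x$ and both bits $b$.
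  Since $\prod_n\rho_n^2$ converges, $f_i$ is bounded. It follows that every upper
  semicomputable sequential test for $Q$ is bounded.

  It remains to find $P$ with $P_\nrm=Q$. Put
  \[
    q_n(b_n)=R_n^{\,k_n-h(n)-1}\,,\qquad q_n(1-b_n)=R_n^{\,k_n-h(n)-2}\,.
  \]
  Approximate these numbers using the current bit and the current number of changes.
  At each change, one of them stays the same and the other is multiplied by $R_n^2$.
  So they are uniformly lower semicomputable. Moreover, $q_n(0)+q_n(1)\le3/4$ and
  $q_n(b_n)=R_n\,q_n(1-b_n)$. The semimeasure given by $P(\Lambda)=1$ and
  $P(xb)=P(x)\,q_{|x|}(b)$ has the required properties.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AndreevKumok}
M.~Andreev and A.~Kumok.
\newblock The sum $2^{\mathit{KM}(x)-K(x)}$ over all prefixes $x$ of some binary
  sequence can be infinite.
\newblock arXiv:1401.1467, 2014.

\bibitem{Bauwens}
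B.~Bauwens.
\newblock Upper semicomputable sumtests for lower semicomputable semimeasures.
\newblock arXiv:1312.1718, 2013.

\bibitem{BauwensTerwijn}
B.~Bauwens and S.~Terwijn.
\newblock Notes on sum-tests and independence tests.
\newblock {\em Theory of Computing Systems}, 48(2):247--268, 2011.

\bibitem{BHPS}
L.~Bienvenu, R.~H\"olzl, C.P. Porter, and P.~Shafer.
\newblock Randomness and semi-measures.
\newblock arXiv:1310.5133, 2013.

\bibitem{BienvenuPorter}
L.~Bienvenu and C.P. Porter.
\newblock Deep $\Pi^0_1$ classes.
\newblock arXiv:1403.0450, 2014.

\bibitem{CoomanBock}
G.~de Cooman and J.~De Bock.
\newblock Computable randomness is inherently imprecise.
\newblock arXiv:1703.00931, 2017.

\bibitem{Gacs}
P.~G\'acs.
\newblock On the relation between descriptional complexity and algorithmic
  probability.
\newblock {\em Theoretical Computer Science}, 22:71--93, 1983.

\bibitem{LiVitanyi}
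M.~Li and P.M.B. Vit\'anyi.
\newblock {\em An Introduction to Kolmogorov Complexity and Its Applications}.
\newblock Springer, New York, third edition, 2008.

\bibitem{Solomonoff}
R.J. Solomonoff.
\newblock Complexity-based induction systems: comparisons and convergence theorems.
\newblock {\em IEEE Transactions on Information Theory}, 24(4):422--432, 1978.

\bibitem{ZvonkinLevin}
A.K. Zvonkin and L.A. Levin.
\newblock The complexity of finite objects and the development of the concepts of
  information and randomness by means of the theory of algorithms.
\newblock {\em Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}
\end{document}
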